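# Percentile Optimization for Markov Decision Processes with Repeated Uncertainty

Claude

*Autonomous unpublished manuscript*

When the rewards of a Markov decision process are Gaussian and drawn once, the percentile criterion is optimized by a stationary policy obtained from a second order cone program. We ask what happens when the rewards are redrawn in every period. Redrawing lets a policy diversify its risk over time, but we show that it is NP-hard to find a stationary policy that gains more than an absolute constant factor from this, even when all rewards are independent standard Gaussians. Let $\alpha$ be the discount factor and $\Lambda=\ln|S|/(1-\alpha)$. For independent rewards of equal variance, the policy that ignores the redrawing has a risk premium within a factor $O(\sqrt\Lambda)$ of optimal. This is nearly the best possible: stationarity itself can cost a factor $\Omega(\sqrt{\Lambda/\ln\Lambda})$, and the best stationary policy is NP-hard to approximate within a factor of that order. Time-dependent policies can be optimized to any accuracy by cone programming, although their exact optimization is undecidable.

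*Subject classifications:* Dynamic programming: Markov, finite state. Programming: stochastic. Analysis of algorithms: computational complexity.

## 1. Introduction

Consider a firm that applies one replacement policy to a large fleet of machines. The price of a new machine may be an unknown constant, or it may fluctuate independently from month to month. In the first case, only the discounted number of purchases matters. In the second, their timing matters too: a fleet replaced all at once is exposed to a single price, while a staggered fleet averages over many. These two models of a Markov decision process (MDP) are known as fixed and repeated uncertainty. For rectangular robust MDPs, they lead to the same optimal policy (Nilim and El Ghaoui 2005).

Delage and Mannor (2010) proposed maximizing a percentile of the expected return. In the manuscript version of their paper, the general formulation (their Problem (2)) draws a new reward vector at each step and is restricted to stationary policies. Their second order cone program (SOCP) solves the fixed Gaussian case, and they remark that the repeated case admits similar methods. Later work has extended the fixed model to ambiguous distributions (Nguyen et al. 2022, Ruan et al. 2023) and to mixtures (Roy et al. 2026). We know of no analysis of the repeated Gaussian model.

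Existing hardness results have other sources of difficulty. Delage and Mannor use discrete distributions. Benyamine et al. (2026) compare static and resampled *transition* uncertainty, and show that dynamic programming fails for the percentile criterion in both. Mannor and Tsitsiklis (2011) treat the variance of a single trajectory. Littman (1994) and Lusena et al. (2001) treat memoryless policies under partial observation. In our problem the transitions are known, the state is observed, and the objective is concave in the state distributions.

This paper asks how much of the benefit of diversification over time a stationary policy can obtain. Section 2 states the problem. Section 3 contains the main result: the best stationary policy may obtain nearly the largest possible benefit or only a constant factor, and it is NP-hard to tell which. Section 4 shows that this obstacle to approximation disappears when policies may depend on time, although an exact counterpart of the fixed SOCP remains impossible. The two longer proofs are in the appendices.

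## 2. Background

### 2.1. The chance constrained MDP with repeated uncertainty

An MDP has a finite state space $S$, finitely many actions in each state, known transition probabilities $P(s,a,s')$, an initial distribution $q$, and a discount factor $\alpha\in(0,1)$. The reward vectors $\tilde r_0,\tilde r_1,\dots\in\mathbb R^{S}$ are independent with law $\mathcal N(\mu,\Sigma)$. We call the MDP *standard* if $\mu=0$ and $\Sigma=I$.

A policy may randomize and may depend on past states and actions. As in Delage and Mannor, it does not observe the reward draws. For a fixed $\epsilon\in(0,1/2)$, the problem is

$$
\underset{y,\ \pi}{\text{maximize}}\ \ y\qquad\text{subject to}\qquad
\mathbb P_{\tilde r}\Big(\mathbb E_x\Big(\sum_{t\ge0}\alpha^t\tilde r_t(x_t)\,\Big|\,q,\pi\Big)\ge y\Big)\ge1-\epsilon. \tag{1}
$$

Write $H=1/(1-\alpha)$ and $z=\Phi^{-1}(1-\epsilon)>0$, where $\Phi$ is the standard normal distribution function. Let $d_t$ be the law of the state $x_t$ under $\pi$. The inner expectation in (1) is the Gaussian variable $\sum_t\alpha^td_t^\top\tilde r_t$. The percentile performance of $\pi$ is therefore

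$$
\mathcal Y(\pi)=V(\pi)-z\,\sigma(\pi),\qquad
V(\pi)=\sum_t\alpha^t\mu^\top d_t,\qquad
\sigma^2(\pi)=\sum_t\alpha^{2t}d_t^\top\Sigma d_t .
$$

Every policy has the same marginals $d_t$ as some time-dependent Markov policy (Puterman 1994, Section 5.5), so we consider only Markov policies. The optima below are attained, by compactness.

### 2.2. The chance constrained MDP with fixed uncertainty

If one reward vector is drawn for all periods, $\sigma$ is replaced by

$$
\sigma_{\rm fix}(\pi)=\Big\|\Sigma^{1/2}\sum_t\alpha^td_t\Big\|_2 .
$$

The objective then depends only on $\sum_t\alpha^td_t$, and every attainable value of this vector is attained by a stationary policy. Theorem 1 of Delage and Mannor thus gives, through one SOCP, a stationary policy $\pi_{\rm fix}$ that is optimal among all policies for the fixed model.

### 2.3. Risk premiums and state splitting

Let $V^*=\max_\pi V(\pi)$. The *risk premium* of a policy is $L(\pi)=V^*-\mathcal Y(\pi)\ge0$. It is unchanged when a constant is added to the rewards, and in a standard MDP it is simply $-\mathcal Y(\pi)$. We compare three numbers:

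$$
L_{\rm all}=\min_\pi L(\pi),\qquad
L_{\rm stat}=\min_{\pi\text{ stationary}}L(\pi),\qquad
L_{\rm fix}=\min_\pi\big(V^*-V(\pi)+z\sigma_{\rm fix}(\pi)\big).
$$

To *split* a state $s$ is to replace it by $n_s$ copies with the same actions, dividing its initial probability and every transition into it equally among the copies.

**LEMMA 1.** *Split every state, and give the copies independent standard Gaussian rewards. The attainable pairs $(\sigma,\sigma_{\rm fix})$ are those of the original MDP with $\Sigma=\operatorname{diag}(1/n_s)$. This holds both for Markov policies and for stationary policies.*

*Proof of Lemma 1.* At each time, the copies of a state are equally likely. Averaging their decision rules gives a policy of the original MDP whose marginals $d_t(s)$ are the total probabilities of the copies. Each copy has probability $d_t(s)/n_s$, which gives both variance formulas. Conversely, a policy of the original MDP can be applied to every copy. Both operations preserve stationarity. □

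## 3. Decision making with stationary policies

### 3.1. Ignoring the repetition

We first bound what is lost by using $\pi_{\rm fix}$ in the repeated model.

**THEOREM 1.** *Suppose $\Sigma$ has nonnegative entries and a positive diagonal, and let $\kappa=\max_s\Sigma_{ss}/\min_s\Sigma_{ss}$. Then*

$$
L_{\rm all}\le L_{\rm stat}\le L(\pi_{\rm fix})\le L_{\rm fix}\le\sqrt{H\big(6+\ln(\kappa|S|)\big)}\;L_{\rm all}.
$$

*Proof of Theorem 1.* In the expansion $\sigma_{\rm fix}^2=\sum_{t,t'}\alpha^{t+t'}d_t^\top\Sigma d_{t'}$, all terms are nonnegative and those with $t=t'$ sum to $\sigma^2$. Hence $L(\pi_{\rm fix})\le L_{\rm fix}$.

Let $\nu^2=\max_s\Sigma_{ss}$. Every probability vector $d$ satisfies $\nu^2/(\kappa|S|)\le d^\top\Sigma d\le\nu^2$. In particular, every policy has $\sigma^2\ge H\nu^2/(2\kappa|S|)$.

Take $N=\lceil\frac H2\ln(\kappa|S|)\rceil$, so that $\alpha^N\le(\kappa|S|)^{-1/2}$. The triangle and Cauchy–Schwarz inequalities give

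$$
\sigma_{\rm fix}\le\sum_{t<N}\alpha^t\|\Sigma^{1/2}d_t\|_2+H\alpha^N\nu\le\big(\sqrt N+\sqrt{2H}\big)\sigma .
$$

The square of this factor is at most $2N+4H\le H(6+\ln(\kappa|S|))$. Since $V^*-V(\pi)\ge0$, the last inequality of the theorem follows. □

### 3.2. Computational complexity of diversification

Theorem 1 places $L_{\rm stat}$ between $L_{\rm all}$ and $L_{\rm fix}$, and its policy makes no attempt to diversify. Our main result shows that no efficient method can guarantee much more.

Let $\varphi$ be a formula in conjunctive normal form with $|\varphi|$ clauses of three literals each. Call $\varphi$ *far from satisfiable* if every assignment violates at least $1/9$ of its clauses. Håstad (2001) proved that, for every $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $7/8+\delta$ of the clauses can be satisfied. In particular, it is NP-hard to distinguish satisfiable formulas from those far from satisfiable.

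**THEOREM 2.** *There is an absolute constant $C$ with the following property. Given $\varphi$, a rational $\alpha\in[1/2,1)$ and an integer $T\ge2$, one can construct a standard MDP, with at most three actions per state, such that:*

*(a) some deterministic policy that differs from a stationary policy in only one period has premium at most $CL_{\rm fix}/\sqrt T$;*

*(b) if $\varphi$ is satisfiable, then $L_{\rm stat}\le CL_{\rm fix}/\sqrt T$;*

*(c) if $\varphi$ is far from satisfiable, then $L_{\rm stat}\ge L_{\rm fix}/C$.*

*The construction takes time polynomial in $|S|$ and the encoding length of $\alpha$, and*

$$
\ln|S|=O\big(\ln(|\varphi|H)+(1+T/H)\ln T\big). \tag{2}
$$

The proof is in Appendix A. The MDP is a sequence of levels, each of which receives one synchronized cohort and one staggered cohort. The staggered cohort should be released into a risky state. The synchronized one should be held, which staggers it for the next level. A time-dependent policy tells the cohorts apart by the clock, while a stationary policy needs a nearly satisfying assignment to do so. Without one, it must either release synchronized cohorts at many levels or hold staggered ones, whose exposure then grows geometrically.

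**COROLLARY 1.** *Let $\Lambda=H\ln|S|$. There is an absolute constant $K$ such that the following hold for standard MDPs.*

*(a) For every rational $\alpha\in[1/2,1)$ and every integer $n\ge\max\{8,H\}$, some instance with $n\le|S|\le n^K$ has*

$$
L_{\rm stat}\ge K^{-1}\sqrt{\Lambda/\ln\Lambda}\;L_{\rm all}.
$$

*(b) It is NP-hard to distinguish instances with $L_{\rm stat}\ge L_{\rm fix}/K$ from instances with*

$$
L_{\rm stat}\le K\sqrt{\ln\Lambda/\Lambda}\;L_{\rm fix}.
$$

*This holds for every fixed rational $\alpha\in[1/2,1)$. It also holds on instances with $H\le|S|\le H^K$.*

*Proof of Corollary 1.* Take $n\ge\max\{8,H,|\varphi|\}$ and let $\Lambda_0=H\ln n>e$. Apply Theorem 2 with $T=\lceil\Lambda_0/\ln\Lambda_0\rceil$. Both $\ln T$ and $(T/H)\ln T$ are at most $4\ln n$, so (2) gives $|S|\le n^{K_0}$ for an absolute constant $K_0$. Add unreachable states if necessary so that $|S|\ge n$. Then $\Lambda_0\le\Lambda\le K_0\Lambda_0$, and hence $\Lambda/\ln\Lambda\le K_0T$.

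For (a), let $\varphi$ consist of all eight clauses on three variables. Every assignment violates $1/8$ of them, so parts (a) and (c) of Theorem 2 apply.

For (b), use parts (b) and (c) with Håstad's theorem. When $\alpha$ is fixed, take $n=\max\{8,\lceil H\rceil,|\varphi|\}$. For the last assertion, take $n=\max\{8,|\varphi|\}$ and $\alpha=1-1/n$. □

The variance of a stationary policy with transition matrix $P_\pi$ is $q^\top\Gamma_\pi q$, where $\Gamma_\pi$ is the unique solution of the linear system

$$
\Gamma_\pi=\Sigma+\alpha^2P_\pi\Gamma_\pi P_\pi^\top. \tag{3}
$$

A proposed policy can therefore be evaluated in polynomial time. Unless P = NP, Corollary 1 rules out any polynomial-time algorithm that returns a stationary policy with premium $o(\sqrt{\Lambda/\ln\Lambda})\,L_{\rm stat}$. The guarantee of Theorem 1 is thus optimal up to a factor $O(\sqrt{\ln\Lambda})$. For a fixed discount factor, no constant ratio is achievable. With polynomially many states in $H$, the lower bound is of order $\sqrt H$ and the upper bound is of order $\sqrt{H\ln H}$.

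### 3.3. Negatively correlated rewards

The sign condition in Theorem 1 cannot be removed.

**PROPOSITION 1.** *Fix $\alpha\in(0,1)$, and consider MDPs in which each state pays either $\xi_t$ or $-\xi_t$, for a single sequence of independent standard Gaussians $\xi_t$. It is NP-hard to distinguish $L_{\rm stat}=0$ from $L_{\rm stat}>0$, even when $L_{\rm all}=0$.*

Thus no finite ratio is possible, although $\kappa=1$. The proof is at the end of Appendix A.

## 4. Decision making with time-dependent policies

### 4.1. A second order cone approximation

Let $\pi^0$ be a deterministic stationary policy that is optimal from every state for the mean rewards $\mu$, and let $v$ be its value function. Among policies that follow $\pi^0$ from time $N$ onward, Problem (1) is the SOCP

$$
\begin{aligned}
\text{maximize}\quad&\sum_{t<N}\alpha^t\mu^\top d_t+\alpha^Nv^\top d_N-z\Big(\sum_{t<N}\alpha^{2t}d_t^\top\Sigma d_t+\alpha^{2N}d_N^\top\Gamma_{\pi^0}d_N\Big)^{1/2}\\
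\text{subject to}\quad&d_0=q,\qquad \rho_t\ge0,\qquad \sum_a\rho_t(s,a)=d_t(s),\\
&d_{t+1}(s')=\sum_{s,a}\rho_t(s,a)P(s,a,s')\qquad(t<N).
\end{aligned}\tag{4}
$$

The policy is recovered as $\pi_t(s,a)=\rho_t(s,a)/d_t(s)$, with an arbitrary choice when $d_t(s)=0$. Let $\nu^2=\max_s\Sigma_{ss}$, and define

$$
\operatorname{gap}(s,a)=v(s)-\mu(s)-\alpha\sum_{s'}P(s,a,s')v(s')\ge0 .
$$

**THEOREM 3.** *For any covariance $\Sigma$, the policy obtained from (4) has premium at most $L_{\rm all}+z\nu\alpha^N\sqrt H$. Suppose further that $\sigma_0=\sqrt{q^\top\Sigma q}>0$, and that $\operatorname{gap}(s,a)\ge\Delta>0$ whenever $a\ne\pi^0(s)$. Then this policy is exactly optimal once $2z\nu^2H\alpha^N\le\Delta\sigma_0$.*

*Proof of Theorem 3.* Given $\pi$, let $\pi'$ follow $\pi$ before time $N$ and $\pi^0$ afterward. Telescoping gives

$$
V(\pi')-V(\pi)=\sum_{t\ge N}\alpha^t\,\mathbb E_\pi\operatorname{gap}(x_t,a_t)\ge0 .
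$$

The marginals agree up to time $N$, so $\sigma^2(\pi')\le\sigma^2(\pi)+\nu^2H\alpha^{2N}$. This proves the first claim.

For the second, let $\delta_t=\mathbb P_\pi(a_t\ne\pi^0(x_t))$ and $D=\sum_{t\ge N}\alpha^t\delta_t$. The gain in mean is at least $\Delta D$. Coupling the trajectories until their actions first differ gives $\|d_t'-d_t\|_1\le2\sum_{N\le\tau<t}\delta_\tau$. Every entry of $\Sigma$ has absolute value at most $\nu^2$, so

$$
\sigma^2(\pi')-\sigma^2(\pi)\le2\nu^2\sum_t\alpha^{2t}\|d_t'-d_t\|_1\le4\nu^2H\alpha^ND .
$$

Both standard deviations are at least $\sigma_0$. Hence $z(\sigma(\pi')-\sigma(\pi))\le2z\nu^2H\alpha^ND/\sigma_0\le\Delta D$. □

The size of (4) is polynomial in the size of the MDP, in $H$, and in the number of digits of accuracy. In particular, the instances of Corollary 1 are easy to approximate once stationarity is dropped. The eventual return to the nominal policy parallels the result of Jaquette (1976) for exponential utility.

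### 4.2. Exact optimization

Ties among nominal actions can prevent any exact finite reformulation.

**THEOREM 4.** *For every rational $\alpha\in(0,1)$, there is a standard MDP with rational transitions for which the following problem is undecidable: given a rational initial distribution $q$ and a rational $c>0$, is $\max_\pi\mathcal Y(\pi)\ge-z\sqrt c$?*

The proof is in Appendix B. It draws on three known ideas: piecewise linear recurrences simulate computation (Siegelmann and Sontag 1995), complementarity can be expressed by a quadratic program (Cottle et al. 1992), and discounting allows complicated dynamics to be optimal for a convex problem (Boldrin and Montrucchio 1986). Löfberg (2026) proves a related result for the stability of finite-horizon model predictive control.

## 5. Conclusion

Fixed and repeated Gaussian uncertainty lead to very different percentile problems. In the fixed model, stationarity costs nothing. In the repeated model, it can forfeit almost all of the benefit of diversification, and it makes approximation NP-hard. A decision maker who must use a stationary policy can do little better, in the worst case, than to solve the fixed model. One who can use a schedule should solve (4).

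We have not optimized the constants, and a factor $\sqrt{\ln\Lambda}$ remains between Theorem 1 and Corollary 1. Policies that observe past reward draws are outside our analysis.

## Appendix A: Proof of Theorem 2

We build a routing device from $\varphi$ in Step 1 and the MDP in Step 2. Steps 3 to 6 bound the variances when the rewards are independent with unequal variances. Step 7 makes the MDP standard. Throughout, $\mu=0$ and

$$
\eta=\frac1{36},\qquad\lambda=\frac8\eta,\qquad p=\frac1{2\lambda},\qquad J=\lceil\log_2T\rceil .
$$

**STEP 1.** A *selector* has two entrances $b$ and $b'$, and one state for each clause, variable and literal of $\varphi$.

- From $b$, the process moves to a uniformly random clause. There the policy chooses one of its three literals as the next state.
- From $b'$, the process moves to a variable drawn in proportion to its number of occurrences. There the policy chooses one of its two literals as the next state.
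- In a literal state, the actions are *hold* and *release*.

Using a memoryless decision to encode a truth value follows Littman (1994). For a stationary policy, let $f$ be the probability of choosing *release* after entering at $b$. Let $h$ be the probability of choosing *hold* after entering at $b'$.

If $\varphi$ is satisfiable, then $f=h=0$ is attainable. Fix a satisfying assignment, let clauses choose true literals and variables choose false ones, and hold exactly at the true literals.

If $\varphi$ is far from satisfiable, we claim that every stationary policy has

$$
f+3h\ge1/9,\qquad\text{and hence}\qquad f\ge\eta\ \text{ or }\ h\ge\eta. \tag{5}
$$

The quantity $f+3h$ is affine in the decision rule of each state separately, so it suffices to consider deterministic policies. Call a variable *doubled* if the policy holds at both of its literals. The fraction of clauses with no holding literal is at most $f$. The fraction containing a doubled variable is at most $3h$. Every other clause is satisfied by setting a variable to true exactly when its positive literal holds. This proves (5).

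**STEP 2.** The MDP has levels $k=0,\dots,J+1$. Level $k$ consists of a selector, with entrances $b_k$ and $b'_k$, and an exit state $e_k$. Every exit leads to a common absorbing state. Define

$$
g=\frac{T}{\sum_{\tau=1}^T\alpha^{-\tau}}\in[\alpha^T,1],\qquad
\theta=\frac{\alpha^3g}{\lambda},\qquad
m=\Big(\sum_{k=0}^J\theta^k\Big)^{-1}\in[1/2,1].
$$

For $k\le J$, a *delay line* of $T$ states leads deterministically to $b'_{k+1}$. A trajectory sent to this line enters it at distance $\tau\in\{1,\dots,T\}$ from $b'_{k+1}$ with probability $g\alpha^{-\tau}/T$.

At a level $k\le J$, *hold* sends the trajectory to the delay line. *Release* sends it to $e_k$ with probability $1-p$ and to the delay line with probability $p$. At level $J+1$, both actions lead to $e_{J+1}$.

The initial distribution is $q(b_k)=m\theta^k$ for $0\le k\le J$. The rewards are independent, with variances

$$
w(e_k)=(m\alpha^3\theta^k)^{-2},\qquad w(s)=\frac1{H^2T}\quad\text{for every other state }s.
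$$

**STEP 3.** Define the exit profiles $y_k(t)=\alpha^td_t(e_k)/(m\alpha^3\theta^k)$. The total discounted occupancy is $H$, so the states other than exits contribute at most $1/T$ to either variance. Therefore

$$
0\le\sigma^2-\sum_k\|y_k\|_2^2\le\frac1T,\qquad
0\le\sigma_{\rm fix}^2-\sum_k\|y_k\|_1^2\le\frac1T. \tag{6}
$$

Under every policy considered below, the routing probabilities do not depend on the delays drawn. Let $R_{jk}$ be the probability that a trajectory starting at $b_j$ leaves through $e_k$.

Such a trajectory undergoes $i=k-j$ delays $\tau_1,\dots,\tau_i$ and reaches $e_k$ at time $3(i+1)+\sum_l\tau_l$. For a given list of delays, its discounted probability is

$$
m\theta^jR_{jk}\,\alpha^{3(i+1)}(g/T)^i=m\alpha^3\theta^k\,\lambda^iR_{jk}\,T^{-i}.
$$

Let $U_i$ be the probability mass function of $3(i+1)$ plus a sum of $i$ independent uniform variables on $\{1,\dots,T\}$. Then

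$$
y_k=\sum_{j\le\min(k,J)}\lambda^{k-j}R_{jk}\,U_{k-j}. \tag{7}
$$

Here $U_0$ is a point mass. For $i\ge1$, the function $U_i$ is bounded by $1/T$ and is supported on at most $iT$ points.

**STEP 4.** Call a policy *sorting* if every trajectory chooses *hold* in its first selector and *release* in all later ones. A trajectory is in its first literal state at time 2, and visits any others later. Hence the policy that holds at time 2 and releases at all other times is sorting, with any fixed choices at the clauses and variables. If $\varphi$ is satisfiable, Step 1 gives a stationary sorting policy.

For a sorting policy, $R_{kk}=0$ and $R_{jk}\le p^{k-j-1}$ for $j<k$. Since $\lambda p=1/2$, equation (7) gives $y_0=0$ and

$$
\|y_k\|_1\le2\lambda,\qquad\|y_k\|_\infty\le2\lambda/T,\qquad\|y_k\|_2^2\le4\lambda^2/T .
$$

Using (6) and $4\lambda^2(J+1)+1\le9\lambda^2J$, we obtain

$$
\sigma_{\rm fix}^2\le9\lambda^2J,\qquad\sigma^2\le9\lambda^2J/T. \tag{8}
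$$

**STEP 5.** Suppose that $\varphi$ is far from satisfiable. We show that every stationary policy has

$$
\sigma^2\ge\eta^2J/8. \tag{9}
$$

Let $f_k$ and $h_k$ be the probabilities of Step 1 at level $k$.

Suppose first that $f_k\ge\eta$ for at least half of the levels $1,\dots,J$. At each of these levels, $y_k(3)\ge R_{kk}=(1-p)f_k\ge\eta/2$. This gives (9).

Otherwise, (5) shows that $h_k\ge\eta$ for at least half of these levels. A trajectory starting at $b_0$ continues past level 0 with probability at least $p$. Having reached a level $k\in\{1,\dots,J\}$, it continues with probability at least $\max(p,h_k)$. Therefore

$$
\lambda^{J+1}R_{0,J+1}\ge\frac12\prod_{k=1}^J\max\Big(\frac12,\lambda h_k\Big)\ge\frac12\,2^{-J/2}\,8^{J/2}=2^{J-1}.
$$

By (7), Cauchy–Schwarz and the bound on the support of $U_{J+1}$,

$$
\|y_{J+1}\|_2^2\ge\frac{4^{J-1}}{(J+1)T}\ge\frac{2^J}{4(J+1)}\ge\frac J8 .
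$$

We used $2^J\ge T$ and $2^J\ge J(J+1)/2$. Thus (9) holds in this case too.

**STEP 6.** For any $\varphi$, we show that every stationary policy, and in particular an optimal policy of the fixed model, has

$$
\sigma_{\rm fix}^2\ge J/8. \tag{10}
$$

Let $X_k=\|y_k\|_1$ and

$$
M_k=\sum_{j\le\min(k,J)}\lambda^{k-j}\,\mathbb P(\text{a trajectory starting at }b_j\text{ visits level }k).
$$

Then $X_{J+1}=M_{J+1}$. For $k\le J$, the construction gives

$$
M_k\ge1,\qquad X_k\le(1-p)M_k,\qquad M_{k+1}\ge\lambda(M_k-X_k).
$$

Hence $M_{k+1}\ge M_k/2$ always, and $M_{k+1}\ge\lambda M_k/2\ge8M_k$ whenever $X_k<1/2$.

If $X_k\ge1/2$ for at least half of the levels $1,\dots,J$, then (10) follows from (6). Otherwise $X_{J+1}\ge\frac12\,2^{-J/2}8^{J/2}=2^{J-1}$, which also gives (10).

**STEP 7.** Let $W=w(e_{J+1})$, which is the largest variance. Apply Lemma 1 with $n_s=\lceil W/w(s)\rceil$. Since $w(s)/(2W)\le1/n_s\le w(s)/W$, both variances of every policy are multiplied by factors between $1/(2W)$ and $1/W$. In the resulting standard MDP, (8) and (10) give

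$$
\frac z4\sqrt{J/W}\le L_{\rm fix}\le3\lambda z\sqrt{J/W}.
$$

By (8), a sorting policy has premium at most

$$
3\lambda z\sqrt{J/(WT)}\le12\lambda L_{\rm fix}/\sqrt T .
$$

If $\varphi$ is far from satisfiable, (9) gives

$$
L_{\rm stat}\ge\frac{\eta z}4\sqrt{J/W}\ge\frac{\eta}{12\lambda}L_{\rm fix}.
$$

This proves (a), (b) and (c) with $C=12\lambda/\eta$.

Before splitting there are $O(J(|\varphi|+T))$ states, and each receives at most $WH^2T+1$ copies. For $\alpha\ge1/2$ we have $\ln(1/\alpha)\le2/H$. Together with $\theta\ge\alpha^{T+3}/\lambda$, this gives $\ln W=O(J(1+T/H))$ and proves (2). All probabilities are rational, with encoding length polynomial in $T$, $|\varphi|$ and the encoding length of $\alpha$. □

*Proof of Proposition 1.* Take one selector in which *release* leads to an exit $e$, and both *hold* and $e$ lead to an absorbing state. Add a state that leads to $b'$ in one step. Add also a path $c_0\to\cdots\to c_4$ into the absorbing state. Place initial probability $1/3$ on each of $b$, the predecessor of $b'$, and $c_0$.

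Let $e$ pay $\xi_t$ and let $c_4$ pay $-\xi_t$. Split every other state into two copies, paying $\xi_t$ and $-\xi_t$, so that their contributions cancel. The expected return of a stationary policy, given the draws, is then

$$
(\alpha^3f\xi_3-\alpha^4h\xi_4)/3 .
$$

By Step 1, $L_{\rm stat}=0$ if $\varphi$ is satisfiable and $L_{\rm stat}>0$ if it is far from satisfiable. In both cases, holding at time 2 and releasing at time 3 gives return zero, so $L_{\rm all}=0$. □

## Appendix B: Proof of Theorem 4

**STEP 1.** Fix a two-counter machine whose halting problem, with the initial counters as input, is undecidable (Minsky 1967). Each instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. We may assume the first instruction is not the halting one.

Encode a configuration by the indicators $\iota_i$ of the current instruction, the two counters, and, for each test instruction $i$, the number

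$$
\zeta_i=(\iota_i-\text{the counter tested by }i)_+ .
$$

The two branches of test $i$ have indicators $\zeta_i$ and $\iota_i-\zeta_i$. The next instruction indicators and counters are therefore linear functions of the encoding, and they are nonnegative. The next $\zeta_i$ is the positive part of a linear function. After halting, all indicators become zero.

Thus the encoding evolves by $u\mapsto(Bu)_+$ for an $n\times n$ integer matrix $B$. By positive homogeneity, we may rescale $B$ and the initial vector $u_0$ by rationals so that $\|B\|_2\le1$ and $\|u_0\|_2\le1$. The machine halts if and only if the coordinate $u(\mathrm{halt})$ of some iterate is positive.

**STEP 2.** Let $\gamma=\alpha^2/16$ and $\chi_0=(u_0,0)$. For sequences $\chi_t=(u_t,v_t)\in[0,1]^{2n}$, $t\ge1$, define

$$
G=\sum_{t\ge1}\gamma^t\Big(\|u_t-v_t-Bu_{t-1}\|_2^2+2u_t^\top v_t+u_t(\mathrm{halt})^2\Big)\ge0 .
$$

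The first two terms vanish exactly when $u_t=(Bu_{t-1})_+$ and $v_t=(-Bu_{t-1})_+$. This sequence lies in $[0,1]^{2n}$. The minimum of $G$ is attained by compactness, so it is zero if and only if the machine never halts.

For $\chi=(u,v)$ and $\chi'=(u',v')$, put

$$
Q(\chi,\chi')=\tfrac12\|u-2Bu'\|_2^2+\tfrac12\|v+2Bu'\|_2^2+u(\mathrm{halt})^2+\frac{\|\chi'\|_2^2}{2\gamma}-3\|Bu'\|_2^2 .
$$

This form is positive definite, because $1/(2\gamma)>3$. Expanding shows that $Q(\chi_t,\chi_{t-1})$ equals the $t$-th bracket in $G$ plus $\|\chi_{t-1}\|_2^2/(2\gamma)-\|\chi_t\|_2^2/2$. The added terms telescope, so

$$
\sum_{t\ge1}\gamma^tQ(\chi_t,\chi_{t-1})=G+\tfrac12\|\chi_0\|_2^2. \tag{11}
$$

**STEP 3.** Build an MDP with an absorbing state $\bot$ and states $s_i,\ell_i^0,\ell_i^1,k_i^0,k_i^1$ for $i\le2n$. In $s_i$, action $a\in\{0,1\}$ stays in $s_i$ with probability $1/2$ and otherwise moves to $\ell_i^a$. From there the path is $\ell_i^a\to k_i^a\to\bot$. With $m=1/(4n)$, set

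$$
q(s_i)=m,\qquad q(\ell_i^1)=m\chi_0(i),\qquad q(\ell_i^0)=m(1-\chi_0(i)).
$$

Identify a Markov policy with the sequence in which $\chi_t(i)$ is the probability of action 1 in $s_i$ at time $t-1$. For $t\ge1$,

$$
d_t(\ell_i^1)=m2^{-t}\chi_t(i),\qquad d_t(k_i^1)=2m2^{-t}\chi_{t-1}(i).
$$

The quantities $d_t(\bot)$, $d_t(s_i)$, $d_t(\ell_i^0)+d_t(\ell_i^1)$ and $d_t(k_i^0)+d_t(k_i^1)$ do not depend on the policy. Define $d^\top\Sigma d$ as the sum of the squares of these linear forms plus $Q(d(\ell^1),d(k^1)/2)$. Then $\Sigma$ is rational and positive definite. By (11),

$$
\sum_t(\alpha/2)^{2t}d_t^\top\Sigma d_t=\text{const}+m^2G, \tag{12}
$$

where the constant does not depend on the policy.

**STEP 4.** We now remove the correlations. Choose an integer $N$ such that $N\Sigma-I$ is positive definite. Gaussian elimination gives

$$
N\Sigma-I=\sum_{j=1}^r\omega_jf_jf_j^\top
$$

with rational $\omega_j>0$ and rational vectors $f_j$ whose entries lie in $[-1,1]$.

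Modify the MDP as follows. From every old state $s$, follow the old transition law with probability $1/2$, and move to each new state $(j,\pm)$ with probability $(1\pm f_j(s))/(4r)$. These new states lead to a new absorbing state, whose probability at each time does not depend on the policy.

The old states now have probabilities $2^{-t}d_t$ at time $t$. The state $(j,\pm)$ has probability $2^{-t}(1\pm f_j^\top d_t)/(4r)$ at time $t+1$. Use independent centered rewards, with variance $8r^2\omega_j/\alpha^2$ at $(j,\pm)$ and variance 1 elsewhere. At discount factor $\alpha$, equation (12) gives

$$
\sigma^2=\text{const}+\sum_t(\alpha/2)^{2t}\Big(\|d_t\|_2^2+\sum_j\omega_j(f_j^\top d_t)^2\Big)=\text{const}+Nm^2G .
$$

Finally, apply Lemma 1 with integers $n_s$ inversely proportional to these rational variances. The result is a standard MDP in which $\sigma^2=c+c'G$, with a known rational $c'>0$. Only its initial distribution depends on the input of the machine.

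The constant $c$ is positive, rational and computable. To compute it, use the policy that always takes action 0, for which $G=\gamma\|Bu_0\|_2^2$ and $\sigma^2$ is given by (3). By Step 2, $\max_\pi\mathcal Y(\pi)\ge-z\sqrt c$ if and only if the machine never halts. □
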